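# Quantum Symmetric Private Information Retrieval over Noisy Channels: When Many Servers Approach the Entanglement-Assisted Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum symmetric private information retrieval (QSPIR), a user obtains one classical file from $n$ entangled servers, the servers do not learn which one, and the user learns nothing about the other files. We study QSPIR when every server answers through the same finite-dimensional memoryless quantum channel, both secrecy conditions are perfect, the error vanishes, and the user holds no prior entanglement. If any $n-1$ servers may collude, the capacity is at most $C_{\rm E}/n$ bits per channel use, where $C_{\rm E}$ is the entanglement-assisted capacity of the channel. We determine the channels for which this bound is asymptotically tight: as $n\to\infty$, the capacity times $n$ tends to $C_{\rm E}$ if and only if the classical capacity or the quantum identification capacity of the channel equals $C_{\rm E}$. For the qubit depolarizing channel with error probability below $3/4$, this happens precisely up to the hashing point. For the qubit erasure channel with erasure probability $p$, the limit is $2(1-p)$ for $p<1/2$ and $1-p$ for $p\ge 1/2$. For each fixed $n$, the supremum over channels of the factor gained by entangling the servers is $n$, compared with $2$ for noiseless channels.

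## I. Introduction

Private information retrieval [1] lets a user read one file of a replicated database while its index stays hidden from the servers. The symmetric version also hides the remaining files from the user. With shared randomness and noiseless classical links, its capacity is $(n-t)/n$ when any $t$ of the $n$ servers may collude [2], [3].

Entanglement among the servers increases this capacity [4]. Song and Hayashi [5] obtained the value $2/n$ for $t=n-1$ and even $n$, and later the value $\min\{1,2(n-t)/n\}$ in general [6]. The paper [5] explains the numerator $2$ as follows. The answers of $n-1$ servers are independent of the queried file. At best, they serve as entanglement between the user and the last server, and a noiseless qubit has entanglement-assisted capacity $2$.

The same reasoning bounds the capacity over a noisy channel by $C_{\rm E}/n$, where $C_{\rm E}$ is the entanglement-assisted capacity [7]. Is this still the right answer? To attain it, every link must run at its assisted capacity, although the assistance itself must arrive through the other, equally busy, noisy links. Correcting errors on each link and then running a noiseless protocol is not enough. For qubit erasure probability $0.4$, it gives $0.4/n$ with quantum codes and $0.6/n$ with classical codes, whereas the bound is $1.2/n$.

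In this paper, we answer the question for every finite-dimensional channel in the limit of many servers. The bound is asymptotically tight exactly when $\max\{C_{\rm C},C_{\rm QID}\}=C_{\rm E}$. Here $C_{\rm C}$ is the classical capacity and $C_{\rm QID}$ is the quantum identification capacity, determined by Hayden and Winter [8]. In the example above, $1.2/n$ is asymptotically achievable.

**Table I.** Limit of $n$ times the capacity as $n\to\infty$, for $t=n-1$.

| Channel | Unentangled servers | Entangled servers |
|---|---|---|
| Noiseless qubit | $1$ | $2$ [5], [6] |
| Qubit erasure, $p<1/2$ | $1-p$ | $2(1-p)$ |
| Qubit erasure, $p\ge1/2$ | $1-p$ | $1-p$ |
| Any channel with $C_{\rm QID}=C_{\rm E}$ | $C_{\rm C}$ | $C_{\rm E}$ |

For $t=n-1$, our protocol works as follows. The servers write their classical answers into the phase of a GHZ state with $n+1$ legs, as in multiparty communication protocols [9]. One leg is sent with a quantum error-correcting code. The other $n$ legs are sent with cheaper codes, which only hide each computational basis state from the environment. These codes need not correct errors. Nevertheless, the one protected leg lets the user restore the coherence of all the others, so the price of quantum error correction is paid once rather than $n$ times.

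The cheaper codes are the forgetful codes of [8]. For one sender, the decoding step is closely related to coherent erasure [10] and to the zero-bit identities of Hayden and Penington [11]. Our contributions are the sharing of one assisting system among all senders and a converse that identifies every channel for which $C_{\rm E}$ can be approached.

Earlier work on noisy retrieval treats classical channels [12], and two unentangled servers on a classical-quantum multiple access channel [13]. Yao and Jafar [14] studied summation by entangled servers when the whole transmissions of some servers are erased, and they also use an auxiliary system that carries no data. For noiseless summation they showed that entanglement gains at most a factor $2$ [15].

Section II gives the model and the theorems. Section III collects the coding tools, and Section IV builds the protocol. Section V contains the converse, and Section VI treats specific channels.

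*Terms and Notations.* All systems are finite-dimensional, logarithms are binary, $h$ is the binary entropy, and $[N]=\{1,\dots,N\}$. Identity maps on other systems are omitted. We use standard entropy inequalities [16], including the duality $H(X|Y)=-H(X|Y')$ for a pure state on $XYY'$.

## II. Problem Statement and Main Results

### A. Description of QSPIR Protocol over a Noisy Channel

Fix integers $1\le t<n$ and $f\ge2$, and put $s=n-t$. Fix a trace-preserving completely positive (TP-CP) map $\mathcal N$ from $A$ to $B$.

Each server stores $W=(W_1,\dots,W_f)$, where the files are independent and uniform on a set of size $m$. The servers share an arbitrary state $\rho_{\rm prev}$, possibly mixed and independent of $W$. The user has no part of it.

The user draws an index $K\in[f]$ uniformly and generates classical queries $Q=(Q_1,\dots,Q_n)$ from $K$ and private randomness, independently of $W$. Server $i$ applies a TP-CP map, depending on $(Q_i,W)$, from its share of $\rho_{\rm prev}$ to $A^{\otimes N_i}$. The numbers $N_i\ge0$ are fixed by the protocol. The result passes through $\mathcal N^{\otimes N_i}$, whose output is denoted by $\mathcal B_i$. The user measures $\mathcal B=\mathcal B_1\cdots\mathcal B_n$, depending on $(K,Q)$, and obtains an estimate $\hat W$. The download cost is $N=\sum_iN_i$ and the rate is $(\log m)/N$.

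### B. Security Measures and Capacity

The error, server secrecy and user secrecy measures are
$$
\begin{aligned}
\alpha&=\max_k\Pr[\hat W\ne W_k\mid K=k],\\
\beta&=\max_k I\big((W_j)_{j\ne k};\mathcal B\mid W_k,Q,K=k\big),\\
\gamma&=\max_{T\subset[n],\,|T|=t}I(K;Q_T).
\end{aligned}
$$
The capacity $C_{n,t}$ is the supremum of the limit inferior of the rates, over sequences of protocols with $m\to\infty$, $\alpha\to0$ and $\beta=\gamma=0$. An empty supremum is $0$. The converse allows any upload cost, while our protocols have upload cost independent of $m$.

Let $U:A\to B\otimes E$ be a Stinespring isometry of $\mathcal N$, and let $\mathcal N^c$ be the complementary channel. Define
$$
I_c(\rho)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho)),\qquad I(\rho)=H(\rho)+I_c(\rho).
$$
For a state $\rho_k$ on $A^{\otimes k}$, these quantities refer to $\mathcal N^{\otimes k}$. Writing $\chi$ for the Holevo information, we use the following formulas [7], [8], [16], [17]:
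$$
\begin{aligned}
C_{\rm C}&=\sup_k\chi(\mathcal N^{\otimes k})/k,&
C_{\rm Q}&=\sup_{k,\rho_k}I_c(\rho_k)/k,\\
C_{\rm E}&=\max_{\rho_1}I(\rho_1)=\sup_{k,\rho_k}I(\rho_k)/k,&
C_{\rm QID}&=\sup_{k,\ \rho_k:\,I_c(\rho_k)>0}I(\rho_k)/k.
\end{aligned}
$$
Here $C_{\rm Q}$ is the quantum capacity. Only the formula for $C_{\rm QID}$ is needed, not its operational meaning.

For a finite ensemble $\mathcal E=\{p_y,\rho_y\}$ of states on $A$, let $\chi(\mathcal E)$ be the Holevo information of $\{p_y,\mathcal N(\rho_y)\}$, and put
$$
I(\mathcal E)=\chi(\mathcal E)+\sum_yp_yI(\rho_y),\qquad I_c(\mathcal E)=\sum_yp_yI_c(\rho_y).
$$
The quantity $I(\mathcal E)$ is the mutual information between $B$ and the pair consisting of $y$ and a system purifying $\rho_y$. Hence $I(\mathcal E)\le C_{\rm E}$. We call $\mathcal E$ *optimal* if equality holds.

### C. Main Results

All statements hold for every $f\ge2$.

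**Theorem II.1.** For every channel and all $1\le t<n$,
$$
\frac{n-t}{n}\,C_{\rm C}\le C_{n,t}\le\frac{n-t}{n}\,C_{\rm E}. \tag{1}
$$
If $C_{\rm Q}>0$, then also
$$
\frac1{C_{n,t}}\le\frac{n}{(n-t)\,C_{\rm QID}}+\frac1{C_{\rm Q}}. \tag{2}
$$

Thus, when $C_{\rm QID}=C_{\rm E}>0$, the optimal number of channel uses per retrieved bit is determined up to an additive constant independent of $n$ and $t$.

**Theorem II.2 (Tightness of the entanglement-assisted bound).** For a channel with $C_{\rm E}>0$, the following are equivalent.

- (a) $\sup_{n,t}\frac{n}{n-t}C_{n,t}=C_{\rm E}$.
- (b) $\lim_{n\to\infty}nC_{n,n-1}=C_{\rm E}$.
- (c) $\max\{C_{\rm C},C_{\rm QID}\}=C_{\rm E}$.
- (d) Some optimal ensemble consists of pure states, or $C_{\rm Q}>0$ and some optimal ensemble has $I_c(\mathcal E)\ge0$.

Apart from the requirement $C_{\rm Q}>0$, condition (d) concerns a single channel use. The implications (c) ⇒ (b) ⇒ (a) follow from Theorem II.1. Section III-A proves (d) ⇒ (c), and Section V proves (a) ⇒ (d).

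**Corollary II.1.**

1. Every degradable channel with $C_{\rm Q}>0$ satisfies (b).
2. Consider the qubit depolarizing channel that applies each nontrivial Pauli operator with probability $p/3$, where $0\le p<3/4$. It satisfies (b) if and only if $h(p)+p\log3\le1$, that is, up to the hashing point $p\approx0.189$.
3. For the qubit erasure channel, $\lim_{n}nC_{n,n-1}=2(1-p)$ if $p<1/2$. If $p\ge1/2$, then $C_{n,t}=(1-p)(n-t)/n$ for all $n$ and $t$.

Let $C^{\rm sep}_{n,t}$ be the capacity when $\rho_{\rm prev}$ must be fully separable.

**Corollary II.2.** For all $1\le t<n$, we have $C^{\rm sep}_{n,t}=\frac{n-t}{n}C_{\rm C}$ and
$$
\sup_{\mathcal N:\,C_{\rm C}>0}\frac{C_{n,t}}{C^{\rm sep}_{n,t}}=\frac n{n-t}.
$$

## III. Preliminaries for Protocol Construction

### A. Forgetful Codes

An $(L,M,\varepsilon)$ *forgetful code* is a family of $M$ orthonormal vectors $|\phi_x\rangle\in A^{\otimes L}\otimes G$, where $G$ is a system kept by the sender, with the following property. Let $\tau_x$ be the reduced state of $|\psi_x\rangle=U^{\otimes L}|\phi_x\rangle$ on $E^{\otimes L}\otimes G$. Then some state $\tau$ satisfies
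$$
\frac1M\sum_x\|\tau_x-\tau\|_1\le\varepsilon .
$$

The next proposition is a weak form of the construction in [8]. Appendix A gives a direct proof.

**Proposition III.1.** Let $0<r<C_{\rm QID}$ and $\varepsilon>0$. For all large $L$ and all $M\le2^{Lr}$, an $(L,M,\varepsilon)$ forgetful code exists.

Take a purification $|\tau\rangle$ of $\tau$ with a sufficiently large purifying system $B'$. By Uhlmann's theorem, there are isometries $D_x:B^{\otimes L}\to B'$ with
$$
a_x:=\langle\tau|D_x|\psi_x\rangle=\|\sqrt{\tau_x}\sqrt\tau\|_1\in[0,1].
$$
The Fuchs–van de Graaf inequality gives
$$
\frac1M\sum_x(1-a_x)\le\varepsilon/2. \tag{3}
$$

**Lemma III.1.** If $C_{\rm Q}>0$ and $I_c(\mathcal E)\ge0$, then $C_{\rm QID}\ge I(\mathcal E)$.

*Proof.* By the coding theorem with constant-composition codewords [18], the channel $y\mapsto\mathcal N(\rho_y)$ has codes of length $k$ and size $M_k$ with $\log M_k=k\chi(\mathcal E)-o(k)$, vanishing error, and composition tending to $(p_y)$. Let $\sigma_k$ be the uniform mixture of the product inputs $\rho_{y_1}\otimes\dots\otimes\rho_{y_k}$ over the codewords.

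The message can be decoded from the output, and hence also from the input. Fano's inequality and the Holevo bound therefore give
$$
\begin{aligned}
H(\sigma_k)&\ge\log M_k+k\textstyle\sum_yp_yH(\rho_y)-o(k),\\
H(\mathcal N^{\otimes k}(\sigma_k))&\ge\log M_k+k\textstyle\sum_yp_yH(\mathcal N(\rho_y))-o(k).
\end{aligned}
$$
Mixing $M_k$ states adds at most $\log M_k$ to their average entropy, so
$$
H((\mathcal N^c)^{\otimes k}(\sigma_k))\le\log M_k+k\textstyle\sum_yp_yH(\mathcal N^c(\rho_y))+o(k).
$$
Consequently $I_c(\sigma_k)\ge-o(k)$ and $I(\sigma_k)\ge kI(\mathcal E)-o(k)$.

Since $C_{\rm Q}>0$, some state on a fixed number of inputs has positive coherent information. Tensoring $\sigma_k$ with $o(k)$ copies of it makes $I_c$ positive and does not decrease $I$. Now let $k\to\infty$. ∎

This proves (d) ⇒ (c) in the second case of (d). In the first case all $I(\rho_y)$ vanish, so $C_{\rm E}=\chi(\mathcal E)\le C_{\rm C}\le C_{\rm E}$.

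### B. Sum Transmission Protocol with One Reference System

Choose a prime $q\ge n$ and put $g_i=(1,i,\dots,i^{s-1})^\top\in\mathbb F_q^s$ for $i\in[n]$. Any $s$ of these vectors are linearly independent. For $s=1$ we may simply take $q=2$ and $g_i=1$.

Let $\mathcal X=\mathbb F_q^{1\times\ell}$ and $\mathcal U=\mathbb F_q^{s\times\ell}$. Let $\omega$ be a primitive $q$-th root of unity, and let $\langle\cdot,\cdot\rangle$ be the entrywise bilinear form. For $w\in\mathcal U$, define
$$
|\Gamma_w\rangle=\frac1{\sqrt{|\mathcal U|}}\sum_{u\in\mathcal U}\omega^{\langle w,u\rangle}|u\rangle_{X_0}\otimes\bigotimes_{i=1}^n|g_i^\top u\rangle_{X_i},
\qquad
|\tilde w\rangle=\frac1{\sqrt{|\mathcal U|}}\sum_{u\in\mathcal U}\omega^{\langle w,u\rangle}|u\rangle_{X_0}.
$$
The vectors $|\tilde w\rangle$ form an orthonormal basis. For $v\in\mathcal X$, let $\mathsf Z(v)|x\rangle=\omega^{\langle v,x\rangle}|x\rangle$. Since $\langle v_i,g_i^\top u\rangle=\langle g_iv_i,u\rangle$,
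$$
\mathsf Z(v_1)\otimes\dots\otimes\mathsf Z(v_n)\,|\Gamma_0\rangle=|\Gamma_w\rangle,\qquad w=\sum_ig_iv_i. \tag{4}
$$
Fix an $(L,q^\ell,\varepsilon)$ forgetful code indexed by $\mathcal X$.

**Protocol III.1.** The initial state is $|\Gamma_0\rangle$. Sender $i$ holds $X_i$ and an input $v_i\in\mathcal X$. The receiver holds $X_0$.

1. Sender $i$ applies $\mathsf Z(v_i)$ and then the isometry $|x\rangle\mapsto|\phi_x\rangle$. It keeps $G$ and sends the rest through $\mathcal N^{\otimes L}$.
2. The receiver applies the isometry $\sum_u|u\rangle\langle u|_{X_0}\otimes\bigotimes_iD_{g_i^\top u}$.
3. The receiver measures $X_0$ in the basis $\{|\tilde w\rangle\}$.

**Lemma III.2.** For all inputs, the outcome is $w=\sum_ig_iv_i$ with probability at least $1-n\varepsilon$.

*Proof.* By (4), the state after Step 2, including all environments and all systems $G$, is
$$
\frac1{\sqrt{|\mathcal U|}}\sum_u\omega^{\langle w,u\rangle}|u\rangle\otimes\bigotimes_iD_{g_i^\top u}|\psi_{g_i^\top u}\rangle .
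$$
Its inner product with $|\tilde w\rangle\otimes|\tau\rangle^{\otimes n}$ equals
$$
\mathbb E_u\prod_ia_{g_i^\top u}\ge1-\sum_i\mathbb E_u\big(1-a_{g_i^\top u}\big)\ge1-\frac{n\varepsilon}2 .
$$
The last inequality follows from (3), because each $g_i^\top u$ is uniform on $\mathcal X$. The success probability is at least the square of this inner product. ∎

## IV. Symmetric QPIR Protocol over Noisy Channels

In this section, we prove (2) and the lower bound in (1). Files are elements of $\mathcal U$, so $m=q^{s\ell}$. We stack them into $W\in\mathbb F_q^{sf\times\ell}$ and let $\mathsf S_k\in\mathbb F_q^{s\times sf}$ be the matrix with $\mathsf S_kW=W_k$.

### A. Construction of Protocol

Assume $C_{\rm Q}>0$. Choose $0<r<C_{\rm QID}$, $0<r'<C_{\rm Q}$ and $\varepsilon>0$, and put
$$
L=\lceil \ell\log q/r\rceil,\qquad L'=\lceil s\ell\log q/r'\rceil .
$$
For large $\ell$, Proposition III.1 provides an $(L,q^\ell,\varepsilon)$ forgetful code. The quantum coding theorem [16], [17] provides a code that transmits half of a maximally entangled state of Schmidt rank $|\mathcal U|$ through $\mathcal N^{\otimes L'}$ with trace-norm error at most $\varepsilon$.

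*1) Preparation:* The prior state is $|\Gamma_0\rangle$. Server $i$ holds $X_i$, and server $1$ also holds $X_0$.

*2) Upload Step:* The user draws $Q_1,\dots,Q_n\in\mathbb F_q^{1\times sf}$ uniformly subject to $\sum_ig_iQ_i=\mathsf S_K$. These are the usual linear queries, and for $s=1$, $q=2$ they are the queries of [5].

*3) Download Step:* Server $i$ performs Step 1 of Protocol III.1 with $v_i=Q_iW$. Server $1$ also sends $X_0$ with the quantum code.

*4) Retrieval Step:* The user decodes $X_0$ and performs Steps 2 and 3 of Protocol III.1.

### B. Analysis of Protocol

*1) Correctness:* We have $\sum_ig_iv_i=W_K$. The map $u\mapsto(g_i^\top u)_i$ is injective, so $X_0$ is maximally entangled with the other systems. Its transmission therefore changes the joint state by at most $\varepsilon$ in trace norm. Lemma III.2 gives $\alpha\le(n+1)\varepsilon$.

*2) Secrecy:* If $|T|=t$, each value of $Q_T$ extends to exactly one solution of $\sum_ig_iQ_i=\mathsf S_K$. Thus $Q_T$ is uniform for every $K$, and $\gamma=0$. By (4), the user's state is the image of $|\Gamma_{W_K}\rangle$ under a fixed TP-CP map. It depends on $(W,Q)$ only through $W_K$, so $\beta=0$.

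*3) Costs and Rate:* The upload consists of $nsf$ field elements. The download satisfies
$$
\frac{N}{\log m}=\frac{nL+L'}{s\ell\log q}\longrightarrow\frac n{sr}+\frac1{r'}\qquad(\ell\to\infty).
$$
Letting $\varepsilon\to0$, $r\to C_{\rm QID}$ and $r'\to C_{\rm Q}$ proves (2).

### C. Protocol without Entanglement

Let the servers share random $z_1,\dots,z_n\in\mathcal X$, uniform subject to $\sum_ig_iz_i=0$. With the same queries, server $i$ sends $x_i=Q_iW+z_i$ by a classical code of rate close to $C_{\rm C}$. Given $(W,Q)$, the tuple $(x_i)$ is uniform subject to $\sum_ig_ix_i=W_K$. The protocol is therefore correct and perfectly secret, and its rate approaches $sC_{\rm C}/n$. This is a classical protocol of the type in [3] followed by channel coding.

## V. Converse

In this section, we prove the upper bound in (1) and the implication (a) ⇒ (d).

The idea for (a) ⇒ (d) is the following. Near the entanglement-assisted rate, the environments of different channel uses must be almost independent, apart from information that each environment can read without disturbance. After this information is measured, their entropies add up. The outputs must purify them, so the average output entropy cannot be smaller than the average environment entropy.

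Consider a protocol with $\beta=\gamma=0$ and condition on $K=1$. Put $Z=(W,Q)$, let $\mathcal B_{-i}$ consist of all outputs except $\mathcal B_i$, and define
$$
J=\sum_{i=1}^nI(\mathcal B_i;\mathcal B_{-i}Z).
$$
Our first lemma adapts the independence argument of [5].

**Lemma V.1.** We have $(1-\alpha)\log m-1\le sJ/n$.

*Proof.* Fano's inequality and the Holevo bound give
$$
(1-\alpha)\log m-1\le I(W_1;\mathcal B|Q). \tag{5}
$$
Let $|T|=t$. The state of $\mathcal B_T$ depends only on $(W,Q_T)$, and $Q$ is independent of $W$. Hence $I(W_1;\mathcal B_T|Q)$ is determined by the distribution of $Q_T$. As $\gamma=0$, it has the same value under $K=1$ and $K=2$. Under $K=2$ it vanishes, because $\beta=0$. The chain rule now yields
$$
I(W_1;\mathcal B|Q)=\sum_{i\notin T}I\big(W_1;\mathcal B_i\,\big|\,Q\,\mathcal B_{T\cup[i-1]}\big)\le\sum_{i\notin T}I(\mathcal B_i;\mathcal B_{-i}Z).
$$
Average over $T$. ∎

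The system $\mathcal B_{-i}Z$ can be obtained by a TP-CP map from a system purifying the input of server $i$. Therefore $I(\mathcal B_i;\mathcal B_{-i}Z)\le N_iC_{\rm E}$ and $J\le NC_{\rm E}$. This completes the proof of Theorem II.1.

We will also use the bound
$$
-H(X|B^{\otimes k})\le kC_{\rm Q}, \tag{6}
$$
valid whenever $\mathcal N^{\otimes k}$ is applied to a state on $X\otimes A^{\otimes k}$. For pure states it follows from the formula for $C_{\rm Q}$, and concavity of the conditional entropy extends it to mixed states. Three further known results are needed.

**Proposition V.1** [19]. For every state $\sigma$ on $BEF$, there is a TP-CP map $\mathcal R$ from $E$ to $BE$ with $\|\mathcal R(\sigma_{EF})-\sigma\|_1\le2\sqrt{I(B;F|E)}$.

**Proposition V.2** [20], [21, Ch. 6]. Let $\Phi$ be a TP-CP map on $A$. The Cesàro means of its powers converge to a TP-CP projection $\mathcal T$ onto its fixed points. There are a decomposition $A=A_\perp\oplus\bigoplus_x(A_x'\otimes A_x'')$ and full-rank states $\theta_x$ on $A''_x$ such that the fixed points are exactly the operators $0\oplus\bigoplus_x\xi_x\otimes\theta_x$, with $\xi_x$ arbitrary on $A_x'$.

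**Proposition V.3** [22]. The conditional entropy $H(X|X')$ is uniformly continuous in trace norm, with a modulus depending only on $\dim X$.

If (a) holds, Lemma V.1 provides a sequence of protocols, with varying $n$ and $t$, for which $J/N\to C_{\rm E}$. The following lemma therefore proves (a) ⇒ (d).

**Lemma V.2.** Suppose that $J/N\to C_{\rm E}$ along a sequence of protocols. Then there is an optimal ensemble $\mathcal E$ whose states have mutually orthogonal supports and which satisfies $I_c(\mathcal E)\ge0$. If $C_{\rm Q}=0$, its states are pure.

*Proof.* All limits are taken along the given sequence or a subsequence of it.

**Step 1:** We reduce to one channel use.

Number the channel uses by $j\in[N]$, with outputs $B_j$ and environments $E_j$. Let $\Lambda_i$ be the set of uses belonging to server $i$. For each value of $Z$, purify the joint input by a system $G$. Given $Z$, the state on $B_{[N]}E_{[N]}G$ is then pure. For $j\in\Lambda_i$, put
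$$
F_j=\big(Z,\ G,\ (E_{j'})_{j'\ne j},\ (B_{j'})_{j'\in\Lambda_i,\,j'<j}\big).
$$
By duality, subadditivity and the chain rule,
$$
\begin{aligned}
I(\mathcal B_i;\mathcal B_{-i}Z)&=H(B_{\Lambda_i})+H(B_{\Lambda_i}|E_{[N]}GZ)\\
&\le\sum_{j\in\Lambda_i}\big[H(B_j)+H(B_j|E_jF_j)\big].
\end{aligned}
$$
Let $\rho^{(j)}$ be the joint state of the $j$-th input and $F_j$ when $U$ has been applied to all other inputs. Put $F=\bigoplus_jF_j$ and $\rho=\frac1N\bigoplus_j\rho^{(j)}$, a state on $AF$. Evaluating entropies in $U\rho U^\dagger$ and using concavity, we obtain
$$
J/N\le H(B)+H(B|EF)=I(\rho_A)-I(B;F|E). \tag{7}
$$
Since $I(\rho_A)\le C_{\rm E}$, it follows that $I(B;F|E)\to0$.

**Step 2:** We approximate $\rho$ by states of a fixed form. This is a limiting version of the fixed-point argument for exact quantum Markov chains [23]. The dimension of $F$ may be unbounded.

Apply Proposition V.1 and compose the resulting map with a TP-CP left inverse of $U(\cdot)U^\dagger$. This gives, for each protocol, a TP-CP map from $E$ to $A$ that recovers $\rho$ from $\mathcal N^c(\rho)$ with error tending to $0$. Such maps form a compact set. Pass to a subsequence on which they converge in diamond norm to a map $\mathcal R$, and put $\Phi=\mathcal R\circ\mathcal N^c$. Then $\|\Phi(\rho)-\rho\|_1\to0$.

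Apply Proposition V.2 to this fixed map $\Phi$. The map $\mathrm{id}-\mathcal T$ vanishes on the kernel of $\mathrm{id}-\Phi$, so $\mathrm{id}-\mathcal T=\mathcal L\circ(\mathrm{id}-\Phi)$ for a fixed linear map $\mathcal L$. Hence
$$
\|\rho-\mathcal T(\rho)\|_1\le\|\mathcal L\|_\diamond\,\|\rho-\Phi(\rho)\|_1\to0. \tag{8}
$$
Moreover, $\mathcal T(\rho)=\bigoplus_x\xi_x\otimes\theta_x$ with $\xi_x\ge0$ on $A_x'\otimes F$.

**Step 3:** We construct the ensemble and show that it is optimal.

Choose an orthonormal basis $\{|b\rangle\}$ of each $A_x'$. For $y=(x,b)$, let $\rho_y=|b\rangle\langle b|\otimes\theta_x$, and let $\Pi_y$ be its support projector. These projectors are mutually orthogonal. Add the projector onto $A_\perp$ to one of them to obtain a projective measurement $\{\hat\Pi_y\}$. Then $\mathsf M_y=\mathcal R^\dagger(\hat\Pi_y)$ defines a POVM on $E$. Since $\Phi(\rho_{y'})=\rho_{y'}$,
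$$
\operatorname{Tr}\mathsf M_y\,\mathcal N^c(\rho_{y'})=\delta_{yy'}.
$$
Together with $0\le\mathsf M_y\le\mathsf I$, this implies
$$
\sqrt{\mathsf M_y}\,U\,\Pi_{y'}=\delta_{yy'}\,U\,\Pi_{y'}. \tag{9}
$$

Let $\mathcal M$ be the instrument on $E$ with Kraus operators $\sqrt{\mathsf M_y}$. Denote its outcome by $Y$ and its quantum output by $\hat E$. By (9), applying $U$ and then $\mathcal M$ to $\mathcal T(\rho)$ gives a state of the form
$$
\sum_yp'_y\,|y\rangle\langle y|\otimes U\rho_yU^\dagger\otimes\zeta_y,
$$
where the $\zeta_y$ are states on $F$. Pass to a subsequence on which $p'_y\to p_y$ for all $y$. Let $\mathcal E=\{p_y,\rho_y\}$, with terms of probability zero omitted.

Now apply $U$ and $\mathcal M$ to the actual state $\rho$. By (8) and Proposition V.3,
$$
\begin{aligned}
H(B)&\to H\big(\textstyle\sum_yp_y\mathcal N(\rho_y)\big),&
H(B|Y)&\to\textstyle\sum_yp_yH(\mathcal N(\rho_y)),\\
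H(\hat E|YF)&\to\textstyle\sum_yp_yH(\mathcal N^c(\rho_y)),&
H(B\hat E|YF)&\to\textstyle\sum_yp_yH(\rho_y).
\end{aligned}\tag{10}
$$
Data processing in (7) gives
$$
J/N\le H(B)+H(B\hat E|YF)-H(\hat E|YF)\to I(\mathcal E).
$$
Thus $\mathcal E$ is optimal.

**Step 4:** We show that $I_c(\mathcal E)\ge0$.

Return to the full protocol and apply $\mathcal M$ to every $E_j$. Each outcome has one Kraus operator, so the state on $B_{[N]}\hat E_{[N]}G$ is pure given $(Y_{[N]},Z)$. Therefore
$$
\begin{aligned}
N\,H(B|Y)&\ge\sum_jH(B_j|Y_j)\ \ge\ H(B_{[N]}|Y_{[N]}Z)\\
&=H(\hat E_{[N]}G|Y_{[N]}Z)\ \ge\ H(\hat E_{[N]}|G\,Y_{[N]}Z)\\
&=\sum_jH(\hat E_j|\hat E_{[j-1]}G\,Y_{[N]}Z)\\
&\ge\sum_jH(\hat E_j|Y_jF_j)=N\,H(\hat E|YF).
\end{aligned}
$$
The first inequality is concavity. The second line uses $H(G|Y_{[N]}Z)\ge0$, which holds because the conditioning is classical. In the last line, the $j$-th term is evaluated with $\mathcal M$ applied to $E_j$ only. That inequality is data processing, because all conditioning systems in the previous line other than $Y_j$ are obtained from $F_j$ by a TP-CP map. By (10), $I_c(\mathcal E)\ge0$.

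**Step 5:** We show that the states are pure if $C_{\rm Q}=0$.

Fix a server $i$, write $\Lambda=\Lambda_i$, and apply $\mathcal M$ only to the $E_j$ with $j\in\Lambda$. These measurements commute with the channel uses outside $\Lambda$. Thus (6) applies for each value of $(Y_\Lambda,Z)$, and
$$
\begin{aligned}
0&\ge-H(B_\Lambda\hat E_\Lambda|B_{\Lambda^c}Y_\Lambda Z)=H(B_\Lambda\hat E_\Lambda|E_{\Lambda^c}G\,Y_\Lambda Z)\\
&\ge\sum_{j\in\Lambda}H(B_j\hat E_j|Y_jF_j).
\end{aligned}
$$
The equality is duality. The last inequality follows from the chain rule and data processing as in Step 4, since $F_j$ contains the earlier outputs of server $i$. Summing over $i$ gives $H(B\hat E|YF)\le0$. By (10), $\sum_yp_yH(\rho_y)=0$. ∎

## VI. Applications to Specific Channels

### A. Proof of Corollary II.1

*1) Degradable channels:* Every input of a degradable channel has $I_c\ge0$. A maximizer of $I$, viewed as an ensemble with one state, therefore satisfies (d).

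*2) Depolarizing channel:* For $p<3/4$ the channel is injective, so $I(\rho)=H(B)+H(B|E)$ is strictly concave in $\rho$. By unitary covariance its unique maximizer is $\mathsf I/2$, and
$$
I_c(\mathsf I/2)=1-h(p)-p\log3,\qquad C_{\rm E}=2-h(p)-p\log3 .
$$
If $I_c(\mathsf I/2)>0$, then (d) holds. It also holds when $I_c(\mathsf I/2)=0$, because the quantum capacity is positive at the hashing point [24].

Conversely, assume (b). On a qubit, the ensemble of Lemma V.2 consists of one state or of two pure states. Pure ensembles have $I(\mathcal E)\le1-h(2p/3)$. This is less than $C_{\rm E}$, because
$$
h(p)+p\log3=h\Big(\frac{2p}3\Big)+\frac{2p}3+\Big(1-\frac{2p}3\Big)h\Big(\frac p{3-2p}\Big)<h\Big(\frac{2p}3\Big)+1 .
$$
Hence the ensemble is the single state $\mathsf I/2$, and $I_c(\mathsf I/2)\ge0$.

*3) Erasure channel:* Here $C_{\rm C}=1-p$, $C_{\rm Q}=\max\{0,1-2p\}$ and $C_{\rm E}=2(1-p)$ [16]. The input $\mathsf I/2$ attains $C_{\rm E}$ and has $I_c=1-2p$. Thus (d) holds for $p<1/2$.

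For any $p$, let $V$ be the random set of unerased inputs of server $i$. By (6),
$$
\begin{aligned}
I(\mathcal B_i;\mathcal B_{-i}Z)&=\mathbb E_V\big[H(A_V)-H(A_V|\mathcal B_{-i}Z)\big]\\
&\le(1-p)N_i+(N-N_i)C_{\rm Q}.
\end{aligned}
$$
Lemma V.1 then gives
$$
C_{n,t}\le\frac sn\big(1-p+(n-1)C_{\rm Q}\big). \tag{11}
$$
For $p\ge1/2$, this meets the lower bound in (1). ∎

**Remark VI.1.** As a bound uniform in $n$, the additive term in (2) has the right order for erasure channels with $1/3\le p<1/2$. Take $n=1+\lfloor(1-p)/(2C_{\rm Q})\rfloor\ge2$. Then (11) yields
$$
\frac1{C_{n,n-1}}-\frac n{C_{\rm QID}}\ge\frac n{6(1-p)}\ge\frac1{12\,C_{\rm Q}}.
$$

### B. Proof of Corollary II.2

Suppose that $\rho_{\rm prev}$ is a mixture of product states indexed by $\lambda$. Given $(Z,\lambda)$, the outputs of the servers are in a product state. Hence
$$
I(\mathcal B_i;\mathcal B_{-i}Z)\le I(\mathcal B_i;Z\lambda)\le N_iC_{\rm C}.
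$$
Lemma V.1 and Section IV-C give $C^{\rm sep}_{n,t}=sC_{\rm C}/n$. For an arbitrary prior state, (5) gives $C_{n,t}\le C_{\rm C}$. The ratio is therefore at most $n/s$.

For a prime $d$, let $\mathcal N_d$ measure a $d$-dimensional input in a basis chosen uniformly from $d+1$ mutually unbiased bases, and output the basis and the result. For every input, the average entropy of the result is at least $\log\frac{d+1}2$ [25]. Thus $\chi(\mathcal N_d)<1$.

Let $\mathcal N$ be the tensor product of $\mathcal N_d$ with $k\ge1$ noiseless qubit channels. The Holevo information is additive when one factor is entanglement-breaking [26], so $C_{\rm C}\le k+1$.

The channel $\mathcal N_d$ has a Stinespring isometry of the form $\sum_y|y\rangle_B|y\rangle_E\langle e_y|$, and so it equals its complement. The maximally mixed input of $\mathcal N$ therefore has $I_c=k$ and $I=\log d+2k$. By (2),
$$
\frac{C_{n,t}}{C^{\rm sep}_{n,t}}\ge\frac n{s(k+1)}\left(\frac n{s(\log d+2k)}+\frac1k\right)^{-1}.
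$$
Letting $d\to\infty$ and then $k\to\infty$ gives $n/s$. ∎

## VII. Conclusion

We have characterized the noisy channels over which QSPIR with collusion of all but one server approaches the entanglement-assisted bound as the number of servers grows. The protocol protects one reference system and sends everything else with forgetful codes. The converse extracts an optimal single-use ensemble of nonnegative coherent information from any sequence of protocols approaching the bound.

Two questions remain open. The first is the exact capacity for fixed $n$. The bound (2) is not exact in general, as the noiseless result [6] already shows. The second is the asymptotic value of $nC_{n,n-1}$ when the conditions of Theorem II.2 fail. We have shown that it stays strictly below $C_{\rm E}$ and have computed it for the erasure channel, but not in general.

## Appendix A: Proof of Proposition III.1

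We group channel uses into blocks of a fixed length and fill the leftover uses with a fixed pure input. It then suffices to treat a state $\rho$ on $A$ with $I_c(\rho)>0$ and $r<I(\rho)$. Choose $\delta>0$ with $4\delta<I_c(\rho)$ and $r+6\delta<I(\rho)$. Put $H_B=H(\mathcal N(\rho))$, $H_E=H(\mathcal N^c(\rho))$ and $c_L=(L+1)^{\dim A}$.

The state $\rho^{\otimes L}$ has at most $c_L$ distinct eigenvalues, so some eigenspace $S$ has weight at least $1/c_L$. The maximally mixed state $\pi$ on $S$ satisfies $\pi\le c_L\rho^{\otimes L}$. By Hoeffding's inequality, the eigenvalues above $2^{-L(H(\rho)-\delta)}$ have exponentially small total weight. Hence $\dim S\ge2^{L(H(\rho)-\delta)}/c_L$ for large $L$. Take
$$
g=\dim G=\big\lceil2^{L(I_c(\rho)-4\delta)}\big\rceil .
$$
Then $D:=\dim(S\otimes G)\ge2^{Lr}$ for large $L$.

Let $\Pi_B$ project onto the eigenvalues of $\mathcal N(\rho)^{\otimes L}$ that are at most $2^{-L(H_B-\delta)}$. Let $\Pi_E$ project onto the eigenvalues of $\mathcal N^c(\rho)^{\otimes L}$ that are at least $2^{-L(H_E+\delta)}$. Put
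$$
\mathsf V=(\Pi_B\otimes\Pi_E)U^{\otimes L},\qquad\Omega=\mathsf V\pi\mathsf V^\dagger\otimes\mathsf I_G/g .
$$
Below, the subscripts $B$ and $E$ refer to all $L$ copies. From $\pi\le c_L\rho^{\otimes L}$ and Hoeffding's inequality,
$$
\eta:=1-\operatorname{Tr}\Omega\to0,\qquad\operatorname{Tr}\Omega_B^2\le\|\Omega_B\|_\infty\le c_L2^{-L(H_B-\delta)} .
$$

For a Haar-random unit vector $|\phi\rangle\in S\otimes G$, let $\sigma_\phi=\operatorname{Tr}_B\mathsf V|\phi\rangle\langle\phi|\mathsf V^\dagger$. Then $\mathbb E\sigma_\phi=\Omega_{EG}$. The second moment of $|\phi\rangle\langle\phi|$ is the sum of the identity and the swap, divided by $D(D+1)$. Hence
$$
\mathbb E\operatorname{Tr}\sigma_\phi^2=\frac D{D+1}\big(\operatorname{Tr}\Omega_{EG}^2+\operatorname{Tr}\Omega_B^2\big),
$$
and so $\mathbb E\|\sigma_\phi-\Omega_{EG}\|_2^2\le\operatorname{Tr}\Omega_B^2$. These operators are supported on a space of dimension at most $g2^{L(H_E+\delta)}$. The Cauchy–Schwarz inequality gives
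$$
\mathbb E\|\sigma_\phi-\Omega_{EG}\|_1\le\sqrt{2c_L}\;2^{-L\delta}.
$$

Let $\tau_\phi$ be the reduced state of $U^{\otimes L}|\phi\rangle$ on $EG$, and let $\tau=\mathbb E\tau_\phi$. The gentle measurement lemma and Jensen's inequality bound both $\mathbb E\|\tau_\phi-\sigma_\phi\|_1$ and $\|\tau-\Omega_{EG}\|_1$ by $2\sqrt\eta$. Therefore
$$
\mathbb E\|\tau_\phi-\tau\|_1\le4\sqrt\eta+\sqrt{2c_L}\;2^{-L\delta}\to0 .
$$
The first $M\le D$ columns of a Haar-random unitary on $S\otimes G$ are orthonormal, and each is distributed as $|\phi\rangle$. For large $L$, some realization is an $(L,M,\varepsilon)$ forgetful code. ∎
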